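# The Dual Simplex Method with Dantzig's Rule or Steepest Edge is Exponential for the Markov Decision Problem with a Fixed Discount Rate

Claude

*Autonomous unpublished manuscript*

Ye (2011) proved that the primal simplex method with Dantzig's rule is strongly polynomial for the Markov decision problem (MDP) with a fixed discount rate. We show that the result does not extend to the dual simplex method. For every discount rate $\gamma\in(0,1)$ and all $m,k\ge2$, we construct an MDP with $m$ states and $k$ actions per state on which the dual simplex method, started from the slack basis with Dantzig's rule or the steepest-edge rule, makes exactly $m-1+k(2k-1)^{\lfloor m/2\rfloor-1}$ pivots. Only the first pivot involves a tie. It may be broken arbitrarily when $m$ is odd, and in all ways but one when $m$ is even. Up to a constant factor in the base, this count is the largest possible for *any* linear program of the same size. When the number of actions per state is unrestricted, a dual pivoting rule that is polynomial from every starting vertex, for even one discount rate, would prove the polynomial Hirsch conjecture. Finally, Ye's extension of his simplex bound to nonnegative matrices of bounded spectral radius fails as stated, already at spectral radius zero. We prove that it holds, up to a constant factor, for substochastic matrices.

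Key words: Dual Simplex Method; Steepest Edge; Markov Decision Problem; Linear Programming; Lower Bound

MSC2000 Subject Classification: Primary: 90C40, 90C05; Secondary: 68Q25, 52B05

---

## 1. Introduction

A discounted Markov decision problem (DMDP) has $m$ states and $n$ actions. The actions are partitioned into nonempty sets $\mathcal A_1,\dots,\mathcal A_m$, one for each state. Taking action $j\in\mathcal A_i$ in state $i$ costs $c_j$ and leads to a random state with distribution $\mathbf p_j\in\mathbf R^m$. A policy $\pi$ selects an action $\pi_i\in\mathcal A_i$ for every $i$. The task is to find a policy of least expected total cost, where costs are discounted at rate $\gamma<1$.

Let $\mathbf e$ denote the all-ones vector and $\mathbf e_i$ the $i$th unit vector. Let $A\in\mathbf R^{m\times n}$ have the column $\mathbf e_i-\gamma\mathbf p_j$ for each $j\in\mathcal A_i$. The DMDP is solved by either member of a pair of linear programs (LPs) [22], the primal

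$$\text{minimize }\ \mathbf c^T\mathbf x\quad\text{subject to}\quad A\mathbf x=\mathbf e,\ \ \mathbf x\ge\mathbf 0, \tag{1}$$

and the dual

$$\text{maximize }\ \mathbf e^T\mathbf y\quad\text{subject to}\quad s_j:=c_j+\gamma\mathbf p_j^T\mathbf y-y_i\ge0\quad(j\in\mathcal A_i,\ i=1,\dots,m). \tag{2}$$

The vertices of (1) correspond to policies, and the variables of (2) are the values of the states. At a feasible $\mathbf y$, we call action $j$ *tight* if $s_j=0$, and we call a state tight if one of its actions is. By Bellman's equation, the optimal solution $\mathbf y^*$ is the only feasible point at which all states are tight.

If $\mathbf c>\mathbf 0$, then $\mathbf y^*>\mathbf 0$, and (2) can be put in the textbook form

$$\text{maximize }\ \mathbf e^T\mathbf y\quad\text{subject to}\quad A^T\mathbf y+\mathbf s=\mathbf c,\ \ \mathbf y\ge\mathbf 0,\ \ \mathbf s\ge\mathbf 0. \tag{3}$$

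Its feasible set is a polytope with the origin as a vertex. Running the simplex method on (2) or (3) is Lemke's *dual simplex method* [16] for (1). The origin corresponds to the slack basis, which is the usual starting point. This paper asks whether a fixed discount rate makes the dual simplex method efficient, as it does the primal one.

## 2. Literature and Complexity

Ye [26] showed that Dantzig's rule solves (1) in $O\big(\frac{mn}{1-\gamma}\log\frac m{1-\gamma}\big)$ pivots, and that the same bound holds for policy iteration. Hansen, Miltersen and Zwick [11] removed a factor $m$ for policy iteration. Scherrer [23] removed $m$ from the logarithm for both methods. Tano, Miyashiro and Kitahara [24] proved that the primal steepest-edge rule is also strongly polynomial for fixed $\gamma$. For deterministic transitions, Post and Ye [21] gave a bound for Dantzig's rule that does not depend on $\gamma$; see also [10].

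The negative results of which we are aware concern other rules or other regimes. The smallest-index rule is exponential on (1) [18]. Dantzig's rule is exponential on (1) for undiscounted problems [6, 7], and policy iteration is exponential on deterministic problems when $\gamma$ may approach one [27]. Kaul and Végh [13] rule out strongly polynomial path-following methods when $\gamma$ is part of the input. Cogill [4] proposed a primal-dual method that works on (2) and left its complexity open. We know of no earlier superpolynomial lower bound for Dantzig's rule or steepest edge, on either program, with $\gamma$ fixed.

The table gives the worst-case number of vertices visited when $\gamma\in(0,1)$ is fixed and every state has $k\ge2$ actions. The last column is new. Its lower bounds hold, in particular, from the origin with ties broken by smallest index.

| Rule | Primal (1) | Dual (3) |
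|---|---|---|
| Dantzig | $O(m^2k)$ [23, 26] | $(\Theta(k))^{\lfloor m/2\rfloor}$ |
| Steepest edge | polynomial in $m,k$ [24] | $(\Theta(k))^{\lfloor m/2\rfloor}$ |

With two actions per state, the dual method can need more than $3^{\lfloor m/2\rfloor-1}$ pivots. With $m$ fixed, it can visit $\Theta(n^{\lfloor m/2\rfloor})$ vertices, which is the order allowed by the upper bound theorem, while the primal method needs only $O(n)$ pivots. The same instances show that Cogill's method is exponential.

The construction uses several known ideas. Exponential examples for general LP go back to Klee and Minty [14] and, for steepest edge, to Goldfarb and Sit [9]. Amenta and Ziegler [2] give a systematic account of paths of length $\Theta(n^{\lfloor m/2\rfloor})$, and Murty [19] found exponentially long parametric paths. We obtain many breakpoints by composing sawtooth maps, as in depth separations for neural networks [25]. Layered recursions of minima and averages appear in the MDPs of [13, 18]. What is new here is that both dual rules can be forced to trace such a parametric path from the origin, with the objective $\mathbf e^T\mathbf y$ and any prescribed $\gamma\in(0,1)$.

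Section 5 treats other pivoting rules, and Ye's extension to matrices of bounded spectral radius.

## 3. Preliminaries and Formulations

Throughout Sections 3 and 4, let $m\ge2$, $0<\gamma<1$, $\mathbf c>\mathbf 0$, and

$$\varepsilon=\frac{1-\gamma}{m^2},\qquad\beta=\gamma\varepsilon,\qquad\mu_i=\frac{2(m+1-i)}{m(m+1)}\quad(i=1,\dots,m).$$

Note that $\boldsymbol\mu$ is a probability vector and $\beta<1/4$. We consider DMDPs in which all actions have nearly the same transition law:

$$\mathbf p_j=(1-\varepsilon)\boldsymbol\mu+\varepsilon\mathbf q_j\quad\text{for some probability vector }\mathbf q_j. \tag{4}$$

For any two actions $j,j'$, this gives

$$|\gamma(\mathbf p_j-\mathbf p_{j'})^T\mathbf u|\le\beta M\qquad\text{whenever }\mathbf 0\le\mathbf u\le M\mathbf e. \tag{5}$$

### 3.1 DMDP Properties

A *partial policy* $\pi$ on a set $T$ of states selects an action $\pi_i$ for each $i\in T$. It defines two kinds of vectors.

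- For $i\in T$, the vector $\mathbf g=\mathbf g^{\pi,i}$ vanishes outside $T$. For $i'\in T$, the quantity $g_{i'}-\gamma\mathbf p_{\pi_{i'}}^T\mathbf g$ equals $1$ if $i'=i$ and $0$ otherwise.
- For $r\notin T$, the vector $\mathbf z=\mathbf z^{\pi,r}$ has $z_r=1$, vanishes outside $T\cup\{r\}$, and satisfies $z_i=\gamma\mathbf p_{\pi_i}^T\mathbf z$ for $i\in T$.

Moving along $\mathbf z^{\pi,r}$ raises $y_r$ while the actions of $\pi$ stay tight.

**Lemma 3.1** *Let $\pi$ be a partial policy on $T$, let $r\notin T$, and let $\mathbf z=\mathbf z^{\pi,r}$.*

*(i) For $i\in T$, the entries of $\mathbf g^{\pi,i}$ lie in $[0,\frac1{1-\gamma}]$, and the $i$th entry is at least $1$. Every $\mathbf u$ that vanishes outside $T$ satisfies*
$$\mathbf u=\sum_{i\in T}(u_i-\gamma\mathbf p_{\pi_i}^T\mathbf u)\,\mathbf g^{\pi,i}.$$

*(ii) $\mathbf z=\mathbf e_r+\sum_{i\in T}\gamma\,p_{\pi_i}(r)\,\mathbf g^{\pi,i}$, and $0\le z_i\le\gamma$ for $i\in T$.*

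*(iii) If $\boldsymbol\omega\ge\mathbf 0$ is nonzero and vanishes outside $T$, then*
$$\frac{\mathbf e^T(\mathbf z-\boldsymbol\omega)}{\|\mathbf z-\boldsymbol\omega\|_2}<\frac{\mathbf e^T\mathbf z}{\|\mathbf z\|_2}.$$

Proof. Let $W$ be the substochastic matrix with entries $p_{\pi_i}(i')$ for $i,i'\in T$. On $T$, the vectors $\mathbf g^{\pi,i}$ are the columns of $(I-\gamma W)^{-1}=\sum_{t\ge0}\gamma^tW^t$. This proves (i).

Applying (i) to $\mathbf z-\mathbf e_r$ gives the formula in (ii), so $\mathbf z\ge\mathbf 0$. The largest entry $\zeta$ of $\mathbf z$ on $T$ satisfies $\zeta\le\gamma\max\{1,\zeta\}$, and hence $\zeta\le\gamma$.

For (iii), inequality (5) shows that any two entries of $\mathbf z$ on $T$ differ by at most $\beta$. Thus, for $i\in T$,
$$z_i\,\mathbf e^T\mathbf z-\|\mathbf z\|_2^2=(z_i-1)+\sum_{i'\in T}z_{i'}(z_i-z_{i'})\le\gamma-1+m\beta<0 .$$
The Cauchy–Schwarz inequality gives $\|\mathbf z-\boldsymbol\omega\|_2\ge\|\mathbf z\|_2-\mathbf z^T\boldsymbol\omega/\|\mathbf z\|_2$. Therefore
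$$\mathbf e^T(\mathbf z-\boldsymbol\omega)-\frac{\mathbf e^T\mathbf z}{\|\mathbf z\|_2}\|\mathbf z-\boldsymbol\omega\|_2\le-\sum_{i\in T}\omega_i\Big(1-\frac{z_i\,\mathbf e^T\mathbf z}{\|\mathbf z\|_2^2}\Big)<0 .\qquad\square$$

### 3.2 The Dual Simplex Method

A basis of (3) is specified by its $m$ nonbasic variables. Increasing one of them at unit rate, with the others held at zero, moves $\mathbf y$ in some direction $\mathbf u$. The variable is *improving* if $\mathbf e^T\mathbf u>0$. We study two rules for choosing among the improving variables.

**Dantzig's rule** [5] maximizes $\mathbf e^T\mathbf u$. In terms of (1), it selects the largest primal infeasibility.

**The steepest-edge rule** maximizes $\mathbf e^T\mathbf u/\|\mathbf u\|_2$. This is the dual steepest-edge rule of Forrest and Goldfarb [8] whose weights are the row norms of the inverse basis matrix of (1).

The leaving variable is determined by the usual ratio test. At the origin, all $m$ variables $y_i$ tie under both rules. We say that state $i$ is *pinned* while $y_i$ is nonbasic.

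Only two kinds of bases will occur before the optimum is reached. In a *regular* basis, the nonbasic variables are the slacks of a partial policy on some set $T$, together with the variables $y_r$ for $r\notin T$.

**Lemma 3.2** *At a regular basis with $0<|T|<m$, both rules select $y_r$ for the smallest $r\notin T$, and the direction is $\mathbf z^{\pi,r}$.*

Proof. The slack of $\pi_i$ has direction $-\mathbf g^{\pi,i}$ and is not improving. The variable $y_r$ has direction $\mathbf z^{\pi,r}$ and is improving.

Let $r<r'$ be outside $T$. Since $\varepsilon<1/m^2$, every action $j$ satisfies
$$p_j(r)-p_j(r')\ge\frac{2(1-\varepsilon)}{m(m+1)}-\varepsilon>0 .$$
By Lemma 3.1(ii), exchanging the coordinates $r$ and $r'$ of $\mathbf z^{\pi,r'}$ produces $\mathbf z^{\pi,r}-\boldsymbol\omega$, where $\boldsymbol\omega\ge\mathbf 0$ is nonzero and vanishes outside $T$. So Dantzig's rule strictly prefers $y_r$ to $y_{r'}$. By Lemma 3.1(iii), so does the steepest-edge rule. □

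In the second kind of basis, one state has two nonbasic slacks. The next lemma shows that both rules then release the older of the two.

**Lemma 3.3** *Let $\pi$ be a partial policy on the set $T$ of all states but $r$. Suppose that a pivot in the direction $\mathbf z^{\pi,r}$ ends at a basis whose nonbasic variables are the slacks of $\pi$ and the slack of another action $b$ of a state $i\in T$. Let $a=\pi_i$, and let $\pi'$ be $\pi$ with $a$ replaced by $b$. Then both rules select $s_a$, and the direction is a positive multiple of $\mathbf z^{\pi',r}$.*

Proof. Write $\mathbf z=\mathbf z^{\pi,r}$ and $\mathbf z'=\mathbf z^{\pi',r}$. Since $s_b$ left the basis, it decreases along $\mathbf z$. That is, $\alpha':=z_i-\gamma\mathbf p_b^T\mathbf z>0$. Let $\alpha:=\gamma\mathbf p_a^T\mathbf z'-z_i'$ be the rate of change of $s_a$ along $\mathbf z'$. Applying Lemma 3.1(i) to $\mathbf z-\mathbf z'$, once with $\pi'$ and once with $\pi$, gives
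$$\mathbf z-\mathbf z'=\alpha'\,\mathbf g^{\pi',i}=\alpha\,\mathbf g^{\pi,i}.$$
Hence $\alpha>0$. The variable $s_a$ has direction $\mathbf z'/\alpha$ and is improving. The variable $s_b$ has direction $-\mathbf z/\alpha'$ and is not.

Now take $i'\in T\setminus\{i\}$ and put $\mathbf g=\mathbf g^{\pi',i'}$. The slack of $\pi_{i'}$ has direction $\varphi\mathbf z'-\mathbf g$, where $\varphi$ is chosen to keep $s_a=0$. Since $g_i=\gamma\mathbf p_b^T\mathbf g$, inequality (5) gives
$$\varphi=\frac{\gamma(\mathbf p_a-\mathbf p_b)^T\mathbf g}{\alpha}\le\frac{\beta}{(1-\gamma)\alpha}<\frac1\alpha .$$
If $\varphi\le0$, this slack is not improving. If $\varphi>0$, then $\mathbf e^T(\varphi\mathbf z'-\mathbf g)<\mathbf e^T\mathbf z'/\alpha$, so Dantzig's rule prefers $s_a$. The steepest-edge rule also prefers $s_a$, by Lemma 3.1(iii) with $\boldsymbol\omega=\mathbf g/\varphi$. □

## 4. Exponential Behavior

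We now construct the instance $\mathcal M(m,k,\gamma)$. Put
$$d=\lfloor m/2\rfloor,\qquad L=k(2k-1)^{d-1},\qquad h=\frac2{2k-1},\qquad\kappa=\frac{\beta h^2}4<1 .$$
For $t=0,\dots,2k-1$, define the *node* $\tau_t=-1+th$. Let $\chi_t$ be $0$ for even $t$ and $1$ for odd $t$.

The first $2d-1$ states are the *layer states*. For $l<d$, layer $l$ consists of $u_l=2l-1$ and $w_l=2l$. Layer $d$ consists of $u_d=2d-1$ alone. The remaining states $2d,\dots,m$ are the *drivers*; there is one driver if $m$ is even and there are two if $m$ is odd. Let $\boldsymbol\nu$ be the uniform distribution on the drivers.

The $k$ actions of $u_l$ are labeled by the even values of $t$, and those of $w_l$ by the odd values. All transitions have the form (4), with the following data.

- Each driver has $k$ actions, all with $\mathbf q=\boldsymbol\nu$. Their costs are $10,11,\dots,9+k$, so only the cheapest can be tight.
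- For action $t$ of a state $i$ in layer $1$, put $\lambda_t=1+\beta(1-\tau_t)/2$ and $\theta_t=(1-\tau_t)/(2\lambda_t)\in[0,1]$. Then
$$\mathbf q=\theta_t\mathbf e_i+(1-\theta_t)\boldsymbol\nu,\qquad c=9+\frac{\chi_t-4+\beta\tau_t^2/4}{\lambda_t}.$$
- For action $t$ of a state in layer $l+1$, where $1\le l<d$,
$$\mathbf q=\frac{1-\tau_t}2\,\mathbf e_{u_l}+\frac{1+\tau_t}2\,\mathbf e_{w_l},\qquad c=1+\chi_t-\frac{\beta\tau_t}2+\frac{\beta\kappa^l\tau_t^2}4 .$$

All costs are positive. For a fixed rational $\gamma$, every number in the instance has $O(m\log(mk))$ bits.

Write $K=\gamma(1-\varepsilon)\boldsymbol\mu^T\mathbf y$ and $\bar y=\boldsymbol\nu^T\mathbf y$. We define *signals*, which are affine functions of $\mathbf y$:
$$\xi_0=9+K-(1-\beta)\bar y,\qquad\xi_l=\frac{y_{u_l}-y_{w_l}+1}{\kappa^l}\quad(1\le l<d).$$
The number $\xi_0+1$ is the average slack of the cheapest actions of the drivers. Hence $\xi_0\ge-1$ at every feasible point, and $\xi_0=-1$ at $\mathbf y^*$.

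Each layer will apply to the preceding signal the map
$$S(\xi)=\frac1{h^2}\Big[\min_{t\text{ even}}(\xi-\tau_t)^2-\min_{t\text{ odd}}(\xi-\tau_t)^2\Big].$$
This map is affine between consecutive nodes. It equals $-1$ at even nodes and $+1$ at odd nodes, and $S(\xi)=1+2(\xi-1)/h$ for $\xi\ge1$. Consequently:

- $S(-1)=-1$, $S(1)=1$, and $S(\xi)>1$ for $\xi>1$;
- every number in $(-1,1)$ has exactly $2k-1$ preimages in $[-1,\infty)$, and they all lie in $(-1,1)$.

**Lemma 4.1** *Let $\mathbf y$ be feasible.*

*(i) If a state in layer $l$ is tight, its tight actions are exactly those of its actions whose nodes are nearest to $\xi_{l-1}$.*

*(ii) If $l<d$ and $u_l$ is tight, then $\xi_l\ge S(\xi_{l-1})$. Equality holds if $w_l$ is also tight.*

Proof. We show that the slack $s$ of action $t$ of a state $i$ in layer $l$ is a positive multiple of
$$F_l(\mathbf y)+\chi_t+\frac{\beta\kappa^{l-1}}4(\xi_{l-1}-\tau_t)^2-y_i, \tag{6}$$
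where $F_l$ depends on neither $i$ nor $t$.

In layer $1$, we have $1-\beta\theta_t=1/\lambda_t$. Hence $s=c+\xi_0-9-(y_i-\bar y)/\lambda_t$, that is,
$$\lambda_ts=\lambda_t\xi_0+\chi_t-4+\frac{\beta\tau_t^2}4-(y_i-\bar y). \tag{7}$$
This is (6) with $F_1=\bar y-4+(1+\beta/2)\xi_0-\beta\xi_0^2/4$.

In layer $l+1$, substituting $y_{u_l}-y_{w_l}=\kappa^l\xi_l-1$ gives
$$s=1+K+\frac\beta2(y_{u_l}+y_{w_l})+\chi_t+\frac{\beta\kappa^l}4(\tau_t^2-2\tau_t\xi_l)-y_i ,$$
which also has the form (6).

Part (i) follows, because $\chi_t$ is constant over the actions of a state. For (ii), tightness of $u_l$ and feasibility at $w_l$ give
$$y_{u_l}-y_{w_l}+1\ge\frac{\beta\kappa^{l-1}}4h^2S(\xi_{l-1})=\kappa^lS(\xi_{l-1}),$$
with equality when $w_l$ is tight. □

Let $\Gamma$ be the set of feasible points at which all layer states are tight. The next lemma shows that $\Gamma$ has many corners.

**Lemma 4.2** *There is a set $X\subset(-1,1)$ of $L-1$ numbers with the following properties.*

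*(i) At a point of $\Gamma$ with $\xi_0\notin X$, each layer state has exactly one tight action. At a point of $\Gamma$ with $\xi_0\in X$, one layer state has exactly two tight actions, and each of the others has one.*

*(ii) Every polygonal path in $\Gamma$ from a point with $\xi_0>1$ to $\mathbf y^*$ has at least $L$ segments.*

Proof. On $\Gamma$ we have $\xi_l=S(\xi_{l-1})$ for $1\le l<d$. By Lemma 4.1(i), a state of layer $l$ has two tight actions exactly when $\xi_{l-1}$ is the midpoint of two consecutive nodes belonging to that state. For $u_l$, these midpoints are $\tau_1,\tau_3,\dots,\tau_{2k-3}$. For $w_l$, they are $\tau_2,\tau_4,\dots,\tau_{2k-2}$.

If $\xi_{l-1}$ is such a midpoint, then all later signals equal $\pm1$, and these are not midpoints. So at most one state has two tight actions at any point of $\Gamma$.

Let $X$ be the set of values of $\xi_0\ge-1$ for which the recursion $\xi_l=S(\xi_{l-1})$ gives some state two tight actions. Counting preimages layer by layer,
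$$|X|=\sum_{l=1}^{d-1}(2k-2)(2k-1)^{l-1}+(k-1)(2k-1)^{d-1}=L-1 .$$
This proves (i).

For (ii), suppose that $\xi_0$ is nonconstant on a segment in $\Gamma$ and takes a value in $X$ at an interior point of the segment. Two slacks of one state vanish at that point. They are affine and nonnegative on the segment, so they vanish on all of it. Then $\xi_0\in X$ on the whole segment, which is impossible because $X$ is finite.

Hence the range of $\xi_0$ on a segment meets at most one of the $L$ open intervals into which $X$ divides $(-1,\infty)$. The path must meet all of them. □

It remains to show that the method reaches $\Gamma$ while $\xi_0$ is still large. Let $y_f$ be the variable chosen in the first pivot.

**Lemma 4.3** *Suppose that $m$ is odd or $f\ne m$. Under either rule, the first $m-1$ pivots are nondegenerate and end at regular bases. They lead to a nondegenerate vertex in $\Gamma$ at which $\xi_0>1$ and the only pinned state is a driver.*

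Proof. List the states with $f$ first and the others in increasing order. By hypothesis, the last state on the list is a driver. We show by induction that the first $m-1$ pivots release the states in this order.

Suppose that the current basis is regular, that $T$ is an initial part of the list, and that $|T|<m-1$. The entering variable is $y_r$ for the next state $r$ on the list, by Lemma 3.2 or by the definition of $f$. Put $U=T\cup\{r\}$, and consider any point of the closed edge traversed by this pivot.

Every action $j$ of a state outside $U$ has slack at least $c_j>0$. Some driver lies outside $U$, so $\xi_0+1\ge5$. We claim that
$$\xi_{l-1}>1\quad\text{for every layer $l$ that meets }U. \tag{8}$$
This holds for $l=1$. Suppose that it holds for layer $l$, and that layer $l+1$ meets $U$. There are two cases.

- If $w_l\notin U$, then $y_{w_l}=0$, so $\xi_l\ge\kappa^{-l}>1$.
- If $w_l\in U$, then $U$ contains two states with indices larger than $u_l$. At least one of them differs from $f$ and therefore follows $u_l$ on the list. Thus $u_l\in T$, and Lemma 4.1(ii) gives $\xi_l\ge S(\xi_{l-1})>1$.

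This proves (8).

By (8) and Lemma 4.1(i), the only action of a layer state in $U$ that can be tight on this edge is the one with the largest label. At a driver, only the cheapest action can be tight. Moreover, no coordinate of $\mathbf y$ decreases along the edge. So the leaving variable is a slack of state $r$, and the new basis is regular.

At the new vertex, each state of $U$ has a positive value and exactly one tight action, and no other state is tight. The vertex is therefore nondegenerate, as is the origin. After $m-1$ pivots, all states are tight except the last one on the list. □

These lemmas give the main result.

**Theorem 4.1** *Let $\gamma\in(0,1)$ and $m,k\ge2$. Apply the simplex method to (3) for the instance $\mathcal M(m,k,\gamma)$, starting from the origin and using Dantzig's rule or the steepest-edge rule. If $m$ is even, assume that the tie in the first pivot is not broken in favor of $y_m$. Then the method makes exactly*
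$$m-1+k(2k-1)^{\lfloor m/2\rfloor-1}$$
*pivots, none of which is degenerate.*

Proof. By Lemma 4.3, after $m-1$ pivots the only pinned state is a driver $r$, and $\xi_0>1$. The next pivot moves along $\mathbf z^{\pi,r}$, by Lemma 3.2.

Such a move decreases no coordinate of $\mathbf y$, so the leaving variable is a slack. If it belongs to state $r$, then all states are tight, and the method stops at $\mathbf y^*$. Otherwise Lemma 3.3 applies, and the next pivot moves along $\mathbf z^{\pi',r}$. By induction, the rest of the path lies in $\Gamma$.

Consider an intermediate vertex on this part of the path. There $\mathbf y>\mathbf 0$, and some layer state has two tight actions, so $\xi_0\in X$. The other driver, if there is one, is tight. Since $\xi_0\ne-1$, the driver $r$ is not tight. By Lemma 4.2(i), exactly $m$ constraints are tight at the vertex. Thus no pivot is degenerate.

Along $\mathbf z=\mathbf z^{\pi,r}$, the slacks of $r$ change at a rate of at most $\gamma-1<0$, and the slack of the other driver's cheapest action stays at zero. So $\xi_0$ strictly decreases, and there are at most $|X|=L-1$ intermediate vertices. By Lemma 4.2(ii), this part of the path has exactly $L$ edges. □

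No linear program of this size can be much worse.

**Corollary 4.1** *Fix $\gamma\in(0,1)$, and let $m,k\ge2$ and $d=\lfloor m/2\rfloor$. Consider either rule, started from the origin with ties broken by smallest index. Over DMDPs with $m$ states, $k$ actions per state and positive costs, the largest number of vertices of (3) that it visits lies between $k(2k-1)^{d-1}$ and $2(13k)^d$. The upper bound holds for every $m$-dimensional polytope with at most $(k+1)m$ facets.*

Proof. The lower bound is Theorem 4.1. By McMullen's upper bound theorem [17], an $m$-dimensional polytope with at most $N$ facets has at most
$$\binom{N-\lceil m/2\rceil}{d}+\binom{N-d-1}{\lceil m/2\rceil-1}$$
vertices. For $N=(k+1)m$, this is at most $2\binom Nd$. Since $N\le 4.5\,kd$, it is at most $2(13k)^d$. □

We next consider the primal-dual method of Cogill [4]. It maintains a partial policy $\pi$ of tight actions on a set $T$, and it starts from $\mathbf y=\mathbf 0$ and $T=\emptyset$. Each iteration moves along $\sum_{r\notin T}\mathbf z^{\pi,r}$ until another action becomes tight. That action is put into $\pi$, and its state is put into $T$. The method stops when $T$ contains every state.

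**Corollary 4.2** *For every $\gamma\in(0,1)$ and all $m,k\ge2$, the primal-dual method takes at least $k(2k-1)^{\lfloor m/2\rfloor-1}$ iterations on $\mathcal M(m,k,\gamma)$.*

Proof. Each direction has entries in $[0,1]$ and equals $1$ outside $T$. So the states outside $T$ share a common value $\Lambda$, and $\mathbf 0\le\mathbf y\le\Lambda\mathbf e$.

Consider a point of the run at which all drivers and some layer state $i$ have value $\Lambda$. The cheapest action of each driver then has slack $\xi_0+1$. Feasibility at a driver gives $\Lambda\le10/(1-\gamma)$. We claim that $\xi_0>1$.

If $i$ is in layer $1$, then (7) gives $\lambda_t\xi_0>2$, while $\lambda_t<5/4$. Otherwise $m\ge4$, and any action $j$ of $i$ has $c_j<3$. Comparing $j$ with a driver's cheapest action by means of (5), we obtain
$$\xi_0+1\ge s_j+10-c_j-\beta\Lambda>6 .$$

Thus no driver becomes tight before the last layer state joins $T$, and $\xi_0>1$ when that happens. The rest of the run is a polygonal path in $\Gamma$, so Lemma 4.2(ii) applies. □

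## 5. Extensions and Remarks

One may ask whether some other dual pivoting rule is polynomial for a fixed discount rate. The next theorem shows that this question contains the diameter problem for general polytopes.

**Theorem 5.1** *Let $\gamma\in(0,1)$, let $Q\subset\mathbf R^D$ be a simple $D$-dimensional polytope with $N$ facets, and let $\phi$ be a nonconstant linear function. There is a DMDP with discount rate $\gamma$, $D+1$ states and $N+D+1$ actions such that:*

*(i) the feasible set of (2) has a facet affinely isomorphic to $Q$, on which $\mathbf e^T\mathbf y$ is a positive multiple of $\phi$ plus a constant;*

*(ii) at each vertex of this facet that does not maximize $\phi$, all improving edges lie in the facet.*

Proof. Choose as origin an interior point of $Q$ at which $\phi$ exceeds its value at every nonmaximizing vertex. Choose coordinates $\mathbf v$ in which $\phi=\mathbf e^T\mathbf v$ up to an additive constant. Write $Q=\{\mathbf v:\mathbf a_t^T\mathbf v\le1,\ t=1,\dots,N\}$, and take $M>\max_Q\|\mathbf v\|_\infty$.

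The states are $0,1,\dots,D$, and we set $\mathbf v=(y_1,\dots,y_D)$. Each state $i\ge1$ has a single action, which stays at $i$ and costs $(1-\gamma)M$. Its constraint is $y_i\le M$.

At state $0$, we can impose any inequality $y_0\le c'+\mathbf b^T\mathbf v$ with $\mathbf b\ge\mathbf 0$ and $\sigma:=\mathbf e^T\mathbf b\le\gamma$. Up to a positive factor, it is the constraint of the action with
$$p(0)=\frac{\gamma-\sigma}{\gamma(1-\sigma)},\qquad p(i)=\frac{(1-\gamma)b_i}{\gamma(1-\sigma)},\qquad c=\frac{(1-\gamma)c'}{1-\sigma}.$$
Put $\alpha=\gamma/(2D)$, and choose $\eta>0$ with $\eta\|\mathbf a_t\|_\infty\le\alpha$ for all $t$. We impose
$$y_0\le\alpha\mathbf e^T\mathbf v-\eta\qquad\text{and}\qquad y_0\le(\alpha\mathbf e-\eta\mathbf a_t)^T\mathbf v\quad(t=1,\dots,N).$$
In terms of $w=(\alpha\mathbf e^T\mathbf v-y_0)/\eta$, the program (2) becomes
$$\text{maximize }\ (1+\alpha)\mathbf e^T\mathbf v-\eta w\quad\text{subject to}\quad\mathbf v\le M\mathbf e,\ \ w\ge1,\ \ w\ge\mathbf a_t^T\mathbf v\ \ (t=1,\dots,N).$$
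Its facet $w=1$ is $Q\times\{1\}$, which proves (i).

At a vertex $(\mathbf v,1)$, exactly $D+1$ constraints are tight. The only edge that leaves the facet has direction $(\mathbf v,1)$. At a nonmaximizing vertex we have $\mathbf e^T\mathbf v<0$, so the objective decreases along this edge. □

By Theorem 5.1, the exponential examples for the greatest-improvement rule [12] and the smallest-index rule [3] carry over to (2) for every $\gamma\in(0,1)$, from suitable starting vertices. The polynomial Hirsch conjecture, which remains open (see [20]), asserts that the diameter of a polytope is bounded by a polynomial in its dimension and its number of facets.

**Corollary 5.1** *Suppose that, for some $\gamma\in(0,1)$, some pivoting rule solves (2) for every DMDP with discount rate $\gamma$, from every vertex, in a number of pivots polynomial in $m$ and $n$. Then the polynomial Hirsch conjecture holds for polytopes.*

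Proof. It suffices to consider simple polytopes [15]. Given two vertices of $Q$, choose $\phi$ with distinct values at all vertices and with its maximum at the second one. Start the rule at the copy of the first vertex given by Theorem 5.1. It follows edges of $Q$ until it reaches the second. □

We now return to the primal method. Corollary 5.1 of [26] (in the numbering of the August 2011 revision) concerns problems of the form (1) in which each policy has basis matrix $I-P_\pi$, where $P_\pi\ge0$ has spectral radius at most $\gamma<1$. It asserts that the discounted iteration bound remains valid for both Dantzig's rule and policy iteration. The argument uses $\|P_\pi^t\mathbf e\|_2\le\gamma^t\|\mathbf e\|_2$, which does not follow from a bound on the spectral radius.

For policy iteration, strong polynomiality does hold, as shown by Akian and Gaubert [1]. For Dantzig's rule it does not. The following example is a counter of the type used in [14, 18], with rescaled states.

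**Theorem 5.2** *For every $m$, there is a problem of this form with $m$ states and two actions per state such that every $P_\pi$ has spectral radius zero and Dantzig's primal rule, from a suitable policy, makes $2^m-1$ pivots.*

Proof. We describe an action $j$ by the affine function $c_j+\mathbf p_j^T\mathbf y$, where now $\mathbf p_j\ge\mathbf 0$ is not required to be a distribution. The two actions $+$ and $-$ of state $i$ have the functions $B_i^\pm$ defined by
$$B_1^+=1,\qquad B_1^-=0,\qquad B_{i+1}^+=4y_i,\qquad B_{i+1}^-=2(B_i^++B_i^-).$$
These have nonnegative coefficients, and $B_i^\pm$ involves only $y_1,\dots,y_{i-1}$. So every $P_\pi$ is nonnegative and strictly triangular.

Consider a policy $(\sigma_1,\dots,\sigma_m)\in\{\pm1\}^m$ with value vector $\mathbf y$, and put $\delta_i=B_i^+-B_i^-$. Then $2y_i=B_i^++B_i^-+\sigma_i\delta_i$, and hence $\delta_{i+1}=2\sigma_i\delta_i$. The unused action of state $i$ has reduced cost
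$$-\sigma_i\delta_i=-2^{i-1}\sigma_1\cdots\sigma_i .$$
Let $b_i=1$ if $\sigma_1\cdots\sigma_i=1$, and let $b_i=0$ otherwise. Dantzig's rule switches the largest $i$ with $b_i=1$, and this complements $b_i,\dots,b_m$. So the binary number $b_1b_2\cdots b_m$ decreases by exactly one. From the policy $(+1,\dots,+1)$, the rule makes $2^m-1$ pivots. □

The case announced in the abstract of [26], that of substochastic matrices, can be recovered with the claimed order of growth. The proof adapts an argument of Hansen, Kaplan and Zwick [10] for shortest paths.

**Proposition 5.1** *Suppose that every $P_\pi$ is substochastic and has spectral radius at most $\gamma<1$, and let $H=1/(1-\gamma)$. Then Dantzig's primal rule makes at most $4m(n-m)H\lceil\log_2(4mH)\rceil$ pivots from any policy.*

Proof. Let $G_\pi=(I-P_\pi^T)^{-1}\ge I$. Its $(i',i)$ entry is the expected number of visits to $i$ starting from $i'$, which is at most the $(i,i)$ entry. A diagonal entry of a nonnegative matrix is at most its spectral radius, so $(P_\pi^t)_{ii}\le\gamma^t$. Hence every entry of $G_\pi$ is at most $H$.

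Let $\mathbf y^\pi$ be the value vector of $\pi$, and let $\mathbf s^*$ be the optimal dual slack vector. Then $\mathbf y^\pi-\mathbf y^*=G_\pi\mathbf s_\pi^*$. The quantity $V=\|\mathbf y^\pi-\mathbf y^*\|_\infty$ never increases during the run, and $s_j^*\le V$ for all $j\in\pi$.

For an integer $t$, let $n_t$ be the number of actions with $2^t/(4mH)<s_j^*\le2^t$. Consider a pivot from a policy $\pi$ with $2^{t-1}<V\le2^t$, and let $-\Delta$ be the most negative reduced cost. Form $\pi'$ by replacing each action of $\pi$ that is counted in $n_t$ with an optimal action. Then
$$\|\mathbf y^{\pi'}-\mathbf y^*\|_\infty\le mH\cdot\frac{2^t}{4mH}=2^{t-2}.$$
If $\bar{\mathbf c}$ is the reduced cost vector at $\pi$, then also
$$\mathbf y^\pi-\mathbf y^{\pi'}=-G_{\pi'}\bar{\mathbf c}_{\pi'}\le Hn_t\Delta\,\mathbf e .$$
Together these give $Hn_t\Delta>2^{t-2}$.

The pivot lowers $\mathbf e^T(\mathbf y^\pi-\mathbf y^*)$ by at least $\Delta$, and this sum lies in $[0,m2^t]$. So at most $4mHn_t$ pivots are made while $2^{t-1}<V\le2^t$. At most $n-m$ actions have $s_j^*>0$, and each is counted in at most $\lceil\log_2(4mH)\rceil$ of the numbers $n_t$. Summing over $t$ completes the proof. □

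Several questions remain. The instances of Section 4 use random transitions, and we do not know whether the dual simplex method with Dantzig's rule is polynomial for deterministic MDPs with a fixed discount rate. Theorem 5.1 places many actions in one state, and we do not know whether Corollary 5.1 holds when each state has only two. Finally, the instances of Section 4 rely on exponentially small differences between costs, and it would be interesting to determine how the dual method behaves under random perturbations of the costs.

## References

[1] M. Akian and S. Gaubert. Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial. arXiv:1310.4953, 2013.

[2] N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics*, 223:57–90, 1999.

[3] D. Avis and V. Chvátal. Notes on Bland's pivoting rule. *Mathematical Programming Study*, 8:24–34, 1978.

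[4] R. Cogill. An analysis of primal-dual algorithms for discounted Markov decision processes. arXiv:1601.04175, 2016.

[5] G. B. Dantzig. *Linear Programming and Extensions*. Princeton University Press, 1963.

[6] Y. Disser and N. Mosis. A unified worst case for classical simplex and policy iteration pivot rules. arXiv:2309.14034, 2023.

[7] J. Fearnley and R. Savani. The complexity of the simplex method. In *Proceedings of STOC*, 2015. arXiv:1404.0605.

[8] J. J. Forrest and D. Goldfarb. Steepest-edge simplex algorithms for linear programming. *Mathematical Programming*, 57:341–374, 1992.

[9] D. Goldfarb and W. Y. Sit. Worst case behavior of the steepest edge simplex method. *Discrete Applied Mathematics*, 1:277–285, 1979.

[10] T. D. Hansen, H. Kaplan, and U. Zwick. Dantzig's pivoting rule for shortest paths, deterministic MDPs, and minimum cost to time ratio cycles. In *Proceedings of SODA*, 2014.

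[11] T. D. Hansen, P. B. Miltersen, and U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *Journal of the ACM*, 60(1), 2013.

[12] R. G. Jeroslow. The simplex algorithm with the pivot rule of maximizing criterion improvement. *Discrete Mathematics*, 4:367–377, 1973.

[13] M. Kaul and L. A. Végh. Markov decision processes have exponential straight line complexity. arXiv:2612.34243, 2026.

[14] V. Klee and G. J. Minty. How good is the simplex algorithm? In O. Shisha, editor, *Inequalities III*, pages 159–175. Academic Press, 1972.

[15] V. Klee and D. W. Walkup. The $d$-step conjecture for polyhedra of dimension $d<6$. *Acta Mathematica*, 117:53–78, 1967.

[16] C. E. Lemke. The dual method of solving the linear programming problem. *Naval Research Logistics Quarterly*, 1:36–47, 1954.

[17] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17:179–184, 1970.

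[18] M. Melekopoglou and A. Condon. On the complexity of the policy improvement algorithm for Markov decision processes. *ORSA Journal on Computing*, 6(2):188–192, 1994.

[19] K. G. Murty. Computational complexity of parametric linear programming. *Mathematical Programming*, 19:213–219, 1980.

[20] B. Natura. Circuit diameter of polyhedra is strongly polynomial. arXiv:2602.06958, 2026.

[21] I. Post and Y. Ye. The simplex method is strongly polynomial for deterministic Markov decision processes. *Mathematics of Operations Research*, 40(4):859–868, 2015.

[22] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[23] B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research*, 41(3):758–774, 2016.

[24] M. Tano, R. Miyashiro, and T. Kitahara. A generalization of the steepest-edge rule and its number of simplex iterations for a nondegenerate LP. arXiv:1803.05167, 2018.

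[25] M. Telgarsky. Benefits of depth in neural networks. In *Proceedings of COLT*, 2016.

[26] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36(4):593–603, 2011.

[27] H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.
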